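# Optimal Regret–Queue Length Tradeoff in Large Connected Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform prices $n$ types of customers and servers and matches them over a compatibility graph for $T$ time slots. Yang, Varma and Ying [1] showed that, without knowing the demand and supply curves, it can achieve regret $\tilde O(n^9T^{1-\gamma})$, average total queue length $\tilde O(n^3T^{\gamma/2})$ and maximum queue length $T^\gamma$ for $\gamma\le1/6$. We determine how far these queue lengths can be improved in connected markets whose optimal flows are uniformly interior. At regret $O(nT^{1-\gamma})$, for $0<\gamma<1/4$ and $n\le T$, the optimal worst-case average total queue length is
$$\Theta\big(n\log T+T^{\gamma/2}\big).$$
The optimal maximum queue length is $(\log T)^{3/2}+T^{\gamma/2}/n$, up to a factor $O((\log\log T)^2)$. The lower bounds hold on a chain with linear curves, for every policy, even if the curves are known. One learning policy meets both bounds within that factor.

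## 1 Introduction

We consider a platform that posts a price to each type of customer and server. Those who accept wait in the queue of their type until they are matched with a compatible partner. The platform can shorten the queues by moving prices away from their profit-maximizing values, so there is a tradeoff between regret and queue length.

Varma et al. [3] analyzed this tradeoff for known curves, and Yang and Ying [2] introduced its learning version. Yang, Varma and Ying [1] obtained regret $\tilde O(T^{1-\gamma})$ with average queue length $\tilde O(T^{\gamma/2})$. They showed that these exponents are optimal on a single link, for policies satisfying two second-moment conditions. Their upper bounds grow polynomially with the number of types, and they suggest that this dependence can be improved. The dependence matters in applications such as ride hailing, where every location is a type.

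We show that a large market behaves differently from a single link. A connected market has only one imbalance that matching cannot remove, namely the total number of customers minus the total number of servers. The cost $T^{\gamma/2}$ of controlling it is paid once and shared among all types.

The other imbalances can be removed by changing the matching rates, but each link has bounded capacity. We prove that this costs order $\log T$ per type on average and order $(\log T)^{3/2}$ in the longest queue. We also construct online matching rules that attain these orders, the second up to $\log\log T$ factors.

### 1.1 Related Work

The lower bounds in [1, 3] concern a fixed network and restricted policies. Qu and Varma [4] treat all queue-dependent controls of a single-server queue. These bounds reflect one scalar imbalance and do not contain our logarithmic terms.

The logarithms come from static matching of random points in the plane, with time as the second coordinate. Our lower bounds adapt the test functions of Ajtai, Komlós and Tusnády [5], as presented in [8], and the greedy curve of Shor [6] (see also [9, 10]). Our two balancing lemmas are online counterparts of Shor's matching theorem (see [8]) and of the Leighton–Shor theorem [7]. Those theorems use the whole sample, so they do not provide policies.

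The closest online results concern other models. Bansal and Feldheim [11] balance balls in the bins of a graph by controlling a hierarchy of load differences, an idea we also use. Okechukwu [12] obtains gap $O(\log^2n)$ on a cycle, and our maximum queue length is the analogue of this gap. Kanoria [13] exploits cancellation across scales to reduce the distance between agents matched dynamically on a line. Our second rule borrows from Nash [14] the idea of adding oscillations perpendicular to what has been built at coarser scales.

## 2 Problem Formulation

We use the model of [1, 2]. The $n$ types are the vertices of a bipartite graph. Put $\sigma_v=1$ for customers and $\sigma_v=-1$ for servers. Posting the price $P_v(\lambda)$ to type $v$ produces a Bernoulli arrival of rate $\lambda\in[0,1]$ and expected profit $\pi_v(\lambda)=\sigma_v\lambda P_v(\lambda)$.

In slot $t$ the platform posts prices, which induce rates $\lambda_v(t)$. It observes the conditionally independent arrivals $A_v(t)$ and makes $X_e(t)\in\{0,1,2,\dots\}$ matches on each link $e$. Queues start empty and satisfy
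$$Q_v(t+1)=Q_v(t)+A_v(t)-\sum_{e\ni v}X_e(t)\ge0 .$$
A policy may randomize, use the whole history, and postpone matches.

**Baseline:** The fluid problem maximizes $\sum_v\pi_v(\lambda_v)$ over flows $x\ge0$ with $\lambda_v=\sum_{e\ni v}x_e\le1$. Let $f^*$ be its value.

**Objectives:** The three metrics of [1] are
$$R(T)=Tf^*-\mathbb E\sum_{t\le T}\sum_v\pi_v(\lambda_v(t)),$$
$$\mathrm{AvgQLen}(T)=\frac1T\,\mathbb E\sum_{t\le T}\sum_vQ_v(t),\qquad \mathrm{MaxQLen}(T)=\max_{t\le T,\,v}Q_v(t).$$

To compare markets of different sizes, we fix a known $\kappa\in(0,1/4]$.

**Assumption 1.** Each $P_v$ is a bijection onto a known subinterval of $[-1/\kappa,1/\kappa]$, decreasing for customers and increasing for servers. The functions $P_v$, $P_v^{-1}$ and $P_v'$ are $1/\kappa$-Lipschitz, and $\pi_v$ is concave.

**Assumption 2.** The graph is connected. Some optimal fluid solution has $x_e^*\ge\kappa$ for every link and $\lambda_v^*\le1-\kappa$ for every type.

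Every connected instance covered by [1] satisfies these assumptions for some $\kappa$. They imply that all degrees are at most $1/\kappa$. We do not need the warm start or the quadratic growth condition assumed in [1].

**Notation:** Fix $\gamma\in(0,1/4)$, and put $\varepsilon=T^{-\gamma}$ and $m=\lceil\log_2T\rceil$. Positive constants $c,C$ may change from line to line. They depend only on $\kappa$, $\gamma$ and, in Theorem 1, $C_0$. Throughout, $2\le n\le T$, and $T$ is sufficiently large in terms of the same parameters.

## 3 Main Results

The *chain* has types $1,\dots,n$ and links $\{v,v+1\}$, with customers at odd $v$. Its curves are
$$P_v(\lambda)=1+\sigma_v(2\rho_v-\lambda),\qquad \rho_v=\deg(v)/4 .$$
It satisfies both assumptions, with $x^*\equiv1/4$.

**Theorem 1.** *Fix $C_0>0$. On the chain, every policy with $R(T)\le C_0nT^{1-\gamma}$, even one that knows the curves, satisfies*
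$$\mathrm{AvgQLen}(T)\ge c\big(n\log T+T^{\gamma/2}\big),\qquad \mathbb E\,\mathrm{MaxQLen}(T)\ge c\Big((\log T)^{3/2}+\frac{T^{\gamma/2}}n\Big).$$

**Theorem 2.** *There are two policies that do not know the curves and have $R(T)\le CnT^{1-\gamma}$ on every market satisfying Assumptions 1 and 2.*

*(a) The first has* $\mathrm{AvgQLen}(T)\le C(n\log T+T^{\gamma/2})$.

*(b) The second has*
$$\mathrm{AvgQLen}(T)\le C(\log\log T)^2\big(n\log T+T^{\gamma/2}\big)$$
*and, on every sample path,*
$$\mathrm{MaxQLen}(T)\le C(\log\log T)^2\Big((\log T)^{3/2}+\frac{T^{\gamma/2}}n\Big).$$

**Comparison with [1]:** When the two sides have comparable numbers of types, the bounds are as follows.

| | Upper bound in [1] | This paper |
|---|---|---|
| Regret | $\tilde O(n^9T^{1-\gamma})$ | $O(nT^{1-\gamma})$ |
| Average queue length | $\tilde O(n^3T^{\gamma/2})$ | $n\log T+T^{\gamma/2}$, tight up to constants |
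| Maximum queue length | $T^\gamma$ | $(\log T)^{3/2}+T^{\gamma/2}/n$, tight up to $O((\log\log T)^2)$ |

For $n\ge T^{\gamma/2}$, the optimal average queue per type is $\Theta(\log T)$, and the optimal maximum is larger by a factor $(\log T)^{1/2+o(1)}$. For $n=2$, Theorem 1 recovers the exponent $\gamma/2$ on this instance without moment conditions.

**Scope:** Tightness refers to the worst market in the class. We do not know whether the $\log\log T$ factors in (b) can be removed from both bounds at once. The range $\gamma<1/4$ contains that of [1], and we have not tried to enlarge it.

Theorem 1 is proved in Appendix A, and Theorem 2 in Appendices B–D.

## 4 Algorithm

Both policies first estimate the curves. They then use prices to control the total imbalance of large blocks of types, and matching to spread this imbalance within each block.

### 4.1 Estimation

Partition the links into at most $2/\kappa$ matchings. For each matching and each side of the market, use the following two-slot experiment.

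1. Post a test price to the chosen end of every link in the matching.
2. On each link where somebody arrived, post the price of rate one to the other end and match the pair.

All other types receive the price of rate zero. Queues never exceed one, and they end empty.

Test $\lceil1/\varepsilon\rceil+1$ equally spaced prices per type, each $\lceil4\varepsilon^{-2}\log T\rceil$ times. This takes $O(\varepsilon^{-3}\log T)\le\varepsilon T$ slots. Let $\hat P_v(\lambda)$ be the tested price whose empirical rate is closest to $\lambda$. Choose a flow $\hat x$, with rates $\hat\lambda$, that maximizes $\sum_v\sigma_v\lambda_v\hat P_v(\lambda_v)$ to within $\varepsilon$, subject to $x_e\ge\kappa$ and $\lambda_v\le1-\kappa$. Then restart the clock at $t=1$.

### 4.2 Pricing Algorithm

List the types in depth-first preorder of a rooted spanning tree. Let $n'$ be the power of two in $[n,2n)$. Assign $n_v$ consecutive *sites* to type $v$, where $n_v=2$ for the first $n'-n$ types and $n_v=1$ for the others. Cut the sites into consecutive *blocks* of length $L$, the largest power of two not exceeding $\min(n',\varepsilon^{-1/2})$. No type straddles two blocks, and
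$$\frac1{L\sqrt\varepsilon}\le2+\frac{T^{\gamma/2}}n.\tag{1}$$

For each block, let $W(t)=\sum_{s<t}\sum_v\sigma_v(A_v(s)-\hat\lambda_v)$, summing over its types. Put $w_0=2\varepsilon^{-1/2}\log m$ and
$$\alpha(t)=\operatorname{sign}(W(t))\cdot\begin{cases}\sqrt\varepsilon,&|W(t)|\le w_0,\\ m\sqrt\varepsilon,&|W(t)|>w_0.\end{cases}$$
Type $v$ is offered the price $\hat P_v(\hat\lambda_v-\sigma_vn_v\alpha(t))$.

### 4.3 Balancing a Block

Identify a block with the cycle $\mathbb Z_L$. Write $\nabla f(x)=f(x)-f(x-1)$, and let $\operatorname{Av}f$ be the average of $f$ over the block.

Set $\eta(t,x)=\sigma_v(A_v(t)-\hat\lambda_v)+n_v\alpha(t)$ at the first site of type $v$, and $\eta(t,x)=0$ at a second site. If estimation succeeds, this input is *admissible*: given the past, its coordinates are independent, each lies in an interval of length one, and each has mean at most $C\varepsilon$ in absolute value.

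A *balancing rule* chooses a flux $J(t,\cdot)$ from the inputs up to time $t$. Its residual is defined by $Z(1)=0$ and
$$Z(t+1)=Z(t)+\eta(t)-\operatorname{Av}\eta(t)-\nabla J(t).\tag{2}$$

**Lemma 1.** *There is a balancing rule with $|J|\le\kappa/4$ always and, for every admissible input,* $\frac1T\sum_{t\le T}\mathbb E\operatorname{Av}|Z(t)|\le Cm$.

**Lemma 2.** *There is a balancing rule with the following property. For every admissible input there is an event $\mathcal G$, of probability at least $1-T^{-3}$, on which*
$$|J(t,x)|\le\kappa/4,\qquad|Z(t+1,x)|\le Cm^{3/2}\log^2m\qquad\text{for all }t\le T\text{ and all }x.\tag{3}$$
*Moreover,* $\mathbb E[\mathbf 1_{\mathcal G}\operatorname{Av}|Z(t)|]\le Cm\log^2m$ *for all $t\le T$.*

**Intuition:** There are up to $m$ length scales, and each can be absorbed with residual $a$ and flux $1/a$. If the scales add like random signs, bounded flux requires $a\approx\sqrt m$, and the residual is of order $m$. At the worst site they may instead add linearly, which suggests $a\approx m$ and residual $m^2$. Lemma 2 avoids this loss. Whenever the suitably normalized pair (residual, flux) produced by the coarser scales is large, the next scale moves it almost perpendicularly.

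### 4.4 Matching Algorithm

Policy (a) uses Lemma 1 in every block, and policy (b) uses Lemma 2. If $e$ is the tree link from $v$ to its parent, let $y_e(t)$ be $\sigma_v$ times the sum of $\nabla J(t,x)$ over the sites of the subtree of $v$. Put $y_e=0$ on the other links. Define fractional cumulative matches and virtual queues by
$$M_e(t)=\sum_{s<t}\big(\hat x_e+y_e(s)\big),\qquad\tilde Q_v(t)=\sum_{s<t}A_v(s)-\sum_{e\ni v}M_e(t).$$
The platform makes the number of actual matches on $e=\{u,v\}$ before slot $t$ equal to
$$\max_{s\le t}\big\lfloor M_e(s)-|\tilde Q_u(s)|-|\tilde Q_v(s)|\big\rfloor.\tag{4}$$

Policy (b) also has a stopping rule. After the arrivals of slot $t$, it checks (3) for that slot and $|W(t+1)|\le2w_0$, in every block. If a check fails, it makes no further matches and posts the prices of rate zero from then on.

## References

[1] Z. Yang, S. M. Varma and L. Ying. Near-optimal regret-queue length tradeoff in online learning for two-sided markets. arXiv:2510.14097, 2025.

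[2] Z. Yang and L. Ying. Learning-based pricing and matching for two-sided queues. arXiv:2403.11093, 2024.

[3] S. M. Varma, P. Bumpensanti, S. T. Maguluri and H. Wang. Dynamic pricing and matching for two-sided queues. *Operations Research* 71, 2023.

[4] T. Qu and S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.

[5] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

[6] P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6, 1986.

[7] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.

[8] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[9] J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Mathematical Journal* 172, 2023.

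[10] F. Otto, M. Palmieri and C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471, 2025.

[11] N. Bansal and O. Feldheim. The power of two choices in graphical allocation. *STOC*, 2022.

[12] O. Okechukwu. Sharper bounds for graphical two-choice allocation. arXiv:2611.01369, 2026.

[13] Y. Kanoria. Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087, 2026.

[14] J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics* 60, 1954.

[15] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.

## A Proof of Theorem 1

Write $\bar Q=\mathrm{AvgQLen}(T)$. Since $\mathbb E\,\mathrm{MaxQLen}(T)\ge\bar Q/n$, both claims hold if $\bar Q>n\sqrt T$. Assume therefore that $\bar Q\le n\sqrt T$.

### A.1 Coupling with Independent Arrivals

In this appendix let $W(t)=\sum_v\sigma_vQ_v(t)$, which matching does not change. On the chain, $\pi_v(\lambda)=\sigma_v\lambda+\rho_v^2-(\lambda-\rho_v)^2$. Hence
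$$R(T)=\mathbb E\sum_{t,v}(\lambda_v(t)-\rho_v)^2-\mathbb EW(T+1).$$
The variable $W$ changes by at most $n$ per slot. Comparing $W(T+1)$ with its last $s=\lceil\varepsilon T\rceil$ values gives
$$\mathbb EW(T+1)\le T\bar Q/s+ns\le3n\varepsilon T.$$
Thus $\mathbb E\sum_{t,v}(\lambda_v(t)-\rho_v)^2\le Cn\varepsilon T$.

Realize $A_v(t)=\mathbf 1\{U_v(t)\le\lambda_v(t)\}$ with independent uniform variables $U_v(t)$. Define $\xi$ and $e$ by
$$\xi(t,v)=\sigma_v\big(\mathbf 1\{U_v(t)\le\rho_v\}-\rho_v\big),\qquad\sigma_v(A_v(t)-\rho_v)=\xi(t,v)+e(t,v).$$
The $\xi(t,v)$ are independent and centered, and they equal $\pm1/2$ for $1<v<n$. Since $\mathbb E|e(t,v)|=\mathbb E|\lambda_v(t)-\rho_v|$, Cauchy–Schwarz gives
$$\mathbb E\sum_{t,v}|e(t,v)|\le C\sqrt\varepsilon\,nT.\tag{5}$$
We will use that a sum of $k$ of the variables $\xi$ has mean absolute value at least $c\sqrt k$. This follows by comparing its second and fourth moments.

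### A.2 The Polynomial Term

Suppose $n\le\varepsilon^{-1/2}$, and let $s=\lfloor c_1/(n\varepsilon)\rfloor$. As $\sum_v\sigma_v\rho_v=0$, the difference $W(t+s)-W(t)$ is the sum of $\xi+e$ over $s$ slots and all types. Summing over $t\le T-s$ and using (5),
$$2T\bar Q\ge c(T-s)\sqrt{ns}-Cs\sqrt\varepsilon\,nT.$$
For a small constant $c_1$, this gives $\bar Q\ge cT^{\gamma/2}$.

The polynomial terms in Theorem 1 dominate when $n<\varepsilon^{-1/4}$, and the logarithmic terms dominate when $n>\varepsilon^{-1/2}$. It remains to prove the two logarithmic bounds for $n\ge\varepsilon^{-1/4}$.

### A.3 A Pathwise Inequality

On each sample path, move every match to the slot in which its later partner arrived. The resulting queues satisfy $0\le Q'\le Q$. The resulting numbers of matches satisfy $X'_e(t)\le2$, because every match now uses a new arrival.

Put $Z(t,v)=\sigma_vQ'_v(t)$ and $J(t,v)=\sigma_v(X'_{\{v,v+1\}}(t)-1/4)$. Then $|J|\le2$, and for $1<v<n$,
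$$Z(t+1,v)-Z(t,v)+J(t,v)-J(t,v-1)=\xi(t,v)+e(t,v).$$
Let $\phi$ be any function, possibly random, that vanishes unless $1\le t<T$ and $1<v<n$. Summation by parts gives
$$\sum\phi\xi\le\sum Q_v(t)\,|\phi(t,v)-\phi(t-1,v)|+2\sum|\phi(t,v+1)-\phi(t,v)|+\sum|\phi e|.\tag{6}$$

For the rest of this appendix, let $L=16^M$ be the largest power of 16 not exceeding $\varepsilon^{-1/8}$, so that $M\ge c\log T$. We use the $M$ scales $\ell=L,L/16,\dots,16$, in this order, and the tent function $\Delta(y)=\max(0,\min(y,1-y))$.

### A.4 Bounding the Average Queue Length

Let $a=\lfloor c_2M\rfloor$. Pack $[1,T-1]\times[1,n]$ with a grid of $aL\times L$ boxes with integer corners and total area at least $nT/2$. At scale $\ell$, cut the boxes into $a\ell\times\ell$ rectangles. For a rectangle $B$ with lower corner $(t_0,v_0)$, put
$$f_B(t,v)=\ell\,\Delta\Big(\frac{t-t_0}{a\ell}\Big)\Delta\Big(\frac{v-v_0}\ell\Big).$$

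We build $\phi=\sum_Bs_Bf_B$ from coarse to fine. Let $\phi^B$ be the sum over the scales coarser than that of $B$. If $|a\,\partial_t\phi^B|\le4\sqrt M$ throughout the interior of $B$, set $s_B=\operatorname{sign}\sum f_B\xi$. Otherwise *reject* $B$ and set $s_B=0$. This ensures $|a\,\partial_t\phi|\le5\sqrt M$ and $|\phi|\le L$.

For fixed $v$, the functions $a\,\partial_tf_B$ are orthogonal Haar functions of $t$, bounded by $1/2$. So every partial sum of $a\,\partial_t\phi$ has mean square at most $M/4$ on the boxes, whatever the signs are. The same holds for $\partial_v\phi$ at every fixed $t$.

On $B$, the function $a\,\partial_t\phi^B$ is constant in $t$ and varies by at most $\sum_{j\ge1}16^{-j}<1$ in $v$. Its absolute value therefore exceeds $2\sqrt M$ throughout a rejected rectangle. By Chebyshev's inequality, at most a fraction $1/16$ of the rectangles at each scale is rejected.

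The sum $\sum f_B\xi$ has standard deviation $\varsigma_\ell\ge c\sqrt a\,\ell^2$. By Khintchine's inequality, its mean absolute value is at least $\varsigma_\ell/2$. By Cauchy–Schwarz, rejection removes at most $\varsigma_\ell/4$ per rectangle on average. Hence $\mathbb E\sum\phi\xi\ge cMnT/\sqrt a$, and (5) and (6) give
$$\frac{cMnT}{\sqrt a}\le\frac{5\sqrt M}aT\bar Q+nT\sqrt M+CL\sqrt\varepsilon\,nT.$$
Choose $c_2$ so that the left side is at least $3nT\sqrt M$. Since $L\sqrt\varepsilon\to0$, we obtain $\bar Q\ge na/5\ge cn\log T$.

### A.5 Bounding the Maximum Queue Length

Now let $a=\lfloor c_3M^2\rfloor$ and $H=aL$. By (5) and averaging over disjoint windows, some deterministic window of $H$ slots before $T$ and $2L+1$ interior types has $\mathbb E\sum|e|\le C\sqrt\varepsilon LH\le H$. Shift coordinates so that this window is $[0,H)\times[-L,L]$.

Start with the curve $\Gamma\equiv0$. At scale $\ell$, cut $[0,H)$ into intervals $I=[t_I,t_I+a\ell)$. The *probe* $\mathcal P_I$ consists of the integer points with $t$ in the middle half of $I$ and $|v-\Gamma(t)|\le\ell/9$. Reveal $\xi$ on this probe. Let $s_I=1$ if the revealed sum is positive, and $s_I=-1$ otherwise. Then add $s_I\ell\,\Delta((t-t_I)/(a\ell))$ to $\Gamma$.

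The new curve is more than $\ell/8$ away from $\mathcal P_I$ in the $v$ direction. All later changes total at most $\ell/30$, and later probes extend at most $\ell/144$ further. Thus the probes are disjoint, and the final curve passes $\mathcal P_I$ on the side chosen by $s_I$. The curve and the probes stay inside the window.

Let $\phi(t,v)=\mathbf 1\{v\le\Gamma(t)\}$ in the window, using the final curve, and $\phi=0$ outside. Given everything revealed so far, the unrevealed variables remain independent and centered. Since $|\mathcal P_I|\ge ca\ell^2$,
$$\mathbb E\sum\phi\xi=\sum_I\mathbb E\Big(\sum_{\mathcal P_I}\xi\Big)^+\ge\frac{cMH}{\sqrt a}.$$

Each $\phi(t,\cdot)$ is the indicator of an interval, so the second term on the right of (6) is at most $4H$. Haar orthogonality gives $\int|\Gamma'|\le H\sqrt M/a=L\sqrt M$. Rounding adds at most one for each of the at most $L$ linear pieces of $\Gamma$, and the two ends of the window add at most $6L$. So $\sum|\phi(t,v)-\phi(t-1,v)|\le8L\sqrt M$ on every path. Now (6) yields
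$$\frac{cMH}{\sqrt a}\le8L\sqrt M\;\mathbb E\,\mathrm{MaxQLen}(T)+5H.$$
Choose $c_3$ so that the left side is at least $6H$. Then $\mathbb E\,\mathrm{MaxQLen}(T)\ge a/(8\sqrt M)\ge c(\log T)^{3/2}$. ∎

## B Proof of Theorem 2

### B.1 Feasibility of the Matching Algorithm

The sites of a subtree form an interval. The sum of $\nabla J$ over a whole block is zero, and its sum over a subinterval of a block is a difference of two values of $J$. Hence $|y_e|\le4\max|J|\le\kappa\le\hat x_e$, and $M_e$ is nondecreasing.

Subtracting the subtree sums of the children of $v$ from that of $v$ gives $\sigma_v\sum_{e\ni v}y_e=\sum_{x\in v}\nabla J(x)$, where $x\in v$ ranges over the sites of $v$. Also $W(t+1)-W(t)=L(\operatorname{Av}\eta(t)-\alpha(t))$. Together with (2), these identities give
$$\sigma_v\tilde Q_v(t)=\sum_{x\in v}\big(Z(t,x)+W(t)/L\big).\tag{7}$$

The quantity (4) is a nondecreasing integer that starts at zero, and it is known after the arrivals of slot $t-1$. Fix $v$, and choose a maximizing time in (4) for each link at $v$. Let $s$ be the latest of these times. Since each $M_e$ is nondecreasing, the matches at $v$ total at most
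$$\sum_{e\ni v}M_e(s)-|\tilde Q_v(s)|\le\sum_{r<s}A_v(r).$$
So the matches are feasible. Taking $s=t$ in (4) shows that
$$Q_v(t)\le|\tilde Q_v(t)|+\sum_{u\sim v}\big(1+|\tilde Q_u(t)|+|\tilde Q_v(t)|\big).\tag{8}$$

### B.2 Bounding the Block Imbalance

By Hoeffding's inequality, all empirical rates are within $\varepsilon$ of the true rates with probability at least $1-T^{-5}$. Condition on such an outcome of the estimation phase. Then the price $\hat P_v(\lambda)$ has true rate $\lambda+O(\varepsilon)$ and equals $P_v(\lambda)+O(\varepsilon)$, uniformly in $\lambda$. In particular, the inputs are admissible. We first analyze $T$ further slots without the stopping rule.

We use an exponential drift argument [15]. Let $(\beta,w)$ be either $(\sqrt\varepsilon,0)$ or $(m\sqrt\varepsilon,w_0)$. Put $H_t=e^{\beta(W(t)-w)}$ and $\delta=L\beta^2\le m^2\sqrt\varepsilon$. Hoeffding's lemma gives
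$$\mathbb E[H_{t+1}\mid\text{past}]\le H_t\exp\big(\delta(1/4-\alpha(t)/\beta)\big).$$

- If $W(t)>w$, then $\alpha(t)\ge\beta$, and the right side is at most $(1-\delta/2)H_t$.
- If $W(t)\le w$, then $H_t\le1$. Either $\alpha(t)\ge-\beta$, or else $\alpha(t)=-m\beta$ and $H_t\le m^{-2}$. In both cases the right side is at most $H_t+2\delta$.

Thus $\mathbb EH_{t+1}\le(1-\delta/2)\mathbb EH_t+3\delta$, and $\mathbb EH_t\le6$ for all $t$. The same argument applies to $-W$. The first choice of $(\beta,w)$ gives $\mathbb P(|W(t)|>w_0)\le12m^{-2}$ and the first two bounds below. The second choice gives the third.
$$\mathbb E|W(t)|\le C\varepsilon^{-1/2},\qquad\mathbb E\alpha(t)^2\le13\varepsilon,\qquad\mathbb P(|W(t)|>2w_0)\le T^{-5}.\tag{9}$$

Estimation failure, failure of $\mathcal G$ in some block, and $|W|>2w_0$ in some block at some time have total probability at most $3T^{-2}$. Otherwise policy (b) does not stop. Profit per slot is $O(n)$ and each queue is at most $T$, so these events contribute $O(1)$ to both the regret and the average queue length.

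### B.3 Bounding the Regret

The optimum $x^*$ is interior, so $\pi_u'(\lambda_u^*)+\pi_v'(\lambda_v^*)=0$ on every link. By connectivity, $\pi_v'(\lambda_v^*)=\sigma_vp^*$ for a single number $p^*$, with $|p^*|\le C$. Define
$$D_v(\lambda)=\pi_v(\lambda_v^*)-\pi_v(\lambda)+\sigma_vp^*(\lambda-\lambda_v^*).$$
This function is convex, has a Lipschitz derivative, and vanishes at $\lambda_v^*$ together with its derivative. Hence $(D_v')^2\le CD_v$, and
$$D_v(\lambda')\le2D_v(\lambda)+C(\lambda'-\lambda)^2.$$

The flow $\hat x$ is within $Cn\varepsilon$ of optimal, and $\sum_v\sigma_v\lambda_v=0$ for every flow. So $\sum_vD_v(\hat\lambda_v)\le Cn\varepsilon$. By (9), $\mathbb E\sum_vD_v(\lambda_v(t))\le Cn\varepsilon$.

The regret in slot $t$ is $\sum_vD_v(\lambda_v(t))-p^*\sum_v\sigma_v\lambda_v(t)$. In expectation, the second term sums to $-p^*$ times the sum of the final block imbalances, which is $O(n\varepsilon^{-1/2})$. Estimation costs at most $Cn\varepsilon T$. Therefore $R(T)\le Cn\varepsilon T$.

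### B.4 Bounding the Queue Lengths

Degrees are bounded, so (7) and (8) give
$$\sum_vQ_v(t)\le Cn+C\sum_{\text{blocks}}\big(L\operatorname{Av}|Z(t)|+|W(t)|\big).$$
By (1) and (9), the terms $|W|$ contribute at most $C(n+T^{\gamma/2})$ in expectation. Lemmas 1 and 2 now give the two bounds on the average queue length.

Until policy (b) stops, (3), (7) and (8) bound every queue by $C(m^{3/2}\log^2m+w_0/L)$, whether or not estimation succeeded. The stopping slot adds at most one. By (1), this is the claimed bound on the maximum. ∎

## C Proof of Lemma 1

**A basis.** Number the sites $1,\dots,L$. For each dyadic interval $I$ with $|I|\ge4$, consider the functions that are supported on $I$, affine on each half of $I$, and orthogonal to all affine functions. They form a two-dimensional space, and we choose an orthogonal basis of it. These are the discrete Alpert multiwavelets. Attach also the mean-zero affine function to $I=[1,L]$. Together these functions form an orthogonal basis of the mean-zero functions.

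Normalize each basis function $\psi$ by $\sum\psi^2=|I|$. The squared maximum of an affine function on an interval is at most four times its mean square, so $|\psi|\le3$. Put
$$\varphi_\psi(x)=|I|^{-1}\sum_{y\le x}\psi(y).$$
This function is supported on $I$, bounded by one and $3/|I|$-Lipschitz, and $\nabla\varphi_\psi=\psi/|I|$. If $|I|<L$, then $\sum\varphi_\psi=0$, because $\psi$ is orthogonal to affine functions.

**The rule.** Write $Z(t)=\sum_\psi d_\psi\psi$, and let $\delta=m^{-1/2}$. Set $J(t)=\kappa g/4$, where
$$g=\delta\sum_\psi S_I\operatorname{sign}(d_\psi)\,\varphi_\psi,\qquad S_I=\min_{x\in I}\big(1-g^I(x)^2\big).$$
Here $g^I$ is the part of the sum coming from intervals longer than $I$, so the definition proceeds from coarse to fine.

One level changes the partial sum on $I$ by at most $3\delta S_I$. It therefore multiplies $1-g(x)^2$ by a factor in $[1-9\delta,1+9\delta]$. Consequently $|g|<1$, so $|J|\le\kappa/4$, and $S_I\ge e^{-10\sqrt m}$.

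**Most intervals retain capacity.** We claim that, for every choice of signs,
$$\sum_\psi|I|\,S_I^{-2}\le CLm.\tag{10}$$
The $j$th ancestor $I'$ of $I$ has $S_{I'}\le(3/2)^jS_I$. Hence $g^I$ varies on $I$ by at most $\sum_{j\ge1}9\delta(3/4)^jS_I=27\delta S_I$.

Let $y_I$ be the value of $g^I$ at a point attaining $S_I$. Before and after the level of $I$ is added, all values on $I$ are within $30\delta S_I$ of $y_I$. On this range, the function $B(y)=(1-y^2)^{-2}$ is comparable to $S_I^{-2}$, and $B''\le CS_I^{-4}$. If $u$ is the function added on $I$, then
$$\sum_{x\in I}\big[B(g^I+u)-B(g^I)\big]\le B'(y_I)\sum_{x\in I}u+C\delta^2|I|S_I^{-2}.$$

Below the top level, $\sum u=0$. So each such level multiplies $\sum_xB(g(x))$ by at most $1+C/m$. After the top level this sum is at most $CL$, and there are at most $m$ levels. It therefore stays below $CL$, which proves (10).

**Drift.** Fix $\psi$, and write $d=d_\psi$, $\ell=|I|$ and $S=S_I$. By (2), the increment of $d$ is
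$$\frac1\ell\sum_x\eta(t,x)\psi(x)-\frac{\kappa\delta S}{4\ell}\operatorname{sign}(d).$$
It is bounded by $C$ and has conditional second moment at most $C/\ell$. The first term has conditional mean $O(\varepsilon)$. This is negligible compared with $\delta S/\ell$, because $\varepsilon\ell\le T^{-\gamma/2}$ and $\delta S\ge T^{-o(1)}$. Thus
$$\mathbb E[d(t+1)^4-d(t)^4\mid\text{past}]\le\frac1\ell\big(-c\delta S|d|^3+C(d^2+1)\big).$$

Let $\langle\cdot\rangle$ denote expectation averaged over $t\le T$. Since $d(1)=0$, summation gives $\delta\langle S|d|^3\rangle\le C(\langle d^2\rangle+1)$. By Hölder's inequality,
$$\langle d^2\rangle^3\le\langle S|d|^3\rangle^2\langle S^{-2}\rangle\le Cm\big(\langle d^2\rangle+1\big)^2\langle S^{-2}\rangle.$$
As $S\le1$, it follows that $\langle d^2\rangle\le Cm\langle S^{-2}\rangle$. Orthogonality and (10) now give
$$\langle\operatorname{Av}Z^2\rangle=\frac1L\sum_\psi|I|\langle d_\psi^2\rangle\le Cm^2.$$
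Cauchy–Schwarz completes the proof. ∎

## D Proof of Lemma 2

Let $q=m^{3/2}$ and $\Lambda=C_\star\log m$. The constant $C_\star\ge1$ is chosen in D.4, and the constants $C$ before that point do not depend on it. Let $N$ be the power of two in $[m^{20},2m^{20})$, and put $K=4\log_2N$. Functions on the block are extended periodically.

### D.1 A Family of Linear Filters

For $0\le k<\log_2L$, *band $k$* consists of the Fourier frequencies $\omega$ of $\mathbb Z_L$ with $\pi2^{-k-1}<|\omega|\le\pi2^{-k}$. Write $\ell=2^k$. The band has at most $L/\ell$ frequencies, and $1/\ell\le|1-e^{-i\omega}|\le\pi/\ell$ on it. Let $w_k(t)$ be the function in band $k$ for which $\nabla w_k(t)$ is the projection of $\eta(t)$ on that band.

A *shape* is a pair $\theta=(b,u)$ with $m^{-1}\le b\le m^{-1/2}$ and $|u|b\le m^{-1/2}$. Put $a=\Lambda qb$, $\tau=a^2\ell$ and $\nu=u/(\Lambda^2q)$, so that $|\nu|\le1$. The filter $h=h_{k,\theta}$ vanishes for $t\le1$, and for $t\ge1$ it obeys
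$$h(t+1)=h(t)+w_k(t)-j(t),\qquad j=\nu\nabla h+h/\tau.$$
Define the planar vectors
$$\zeta_{k,\theta}=(\zeta_1,\zeta_2)=\Big(\frac{\nabla h}a,\frac h{a\ell}\Big),\qquad V_{k,\theta}=\Big(\frac{\nabla h}{\Lambda q},\Lambda j\Big)=\Big(b\zeta_1,\;ub\zeta_1+\frac{\zeta_2}{qb}\Big).$$
For every shape, the linear map $\zeta\mapsto V$ has norm at most $3/\sqrt m$.

Assign a shape $\vartheta(S)$ to each $S=(S_1,S_2)\in\mathbb R^2$ as follows.

- If $|S|\le2$, let $d=\max(1-S_2^2,m^{-1/2})$ and $\vartheta(S)=(1/(md),0)$. Then
$$V=\big(\zeta_1/(md),\;d\zeta_2/\sqrt m\big).\tag{11}$$
- If $|S|>2$, let $e=S/|S|$. Take $\vartheta(S)=(|e_2|/\sqrt m,-e_1/e_2)$ when $|e_2|\ge m^{-1/2}$, and $\vartheta(S)=(1/m,0)$ otherwise. In either case, substitution gives
$$|e\cdot V|\le2|\zeta|/m.\tag{12}$$

Let $[S]$ be a point nearest to $S$ in the grid $m^{-3}\mathbb Z^2\cap[-m,m]^2$. We use only the shapes of grid points, of which there are at most $m^9$. For $k<K$ we use only the shape $(1/m,0)$.

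### D.2 The Rule

We define probability weights $\chi_{k,\theta}(t,x)$ on the shapes, from coarse bands to fine ones, and put
$$Y_k=\sum_\theta\chi_{k,\theta}V_{k,\theta}.$$
For $k<K$, the single shape has weight one. For $k\ge K$, let
$$S^{(k)}=Y_{k+K}+Y_{k+2K}+\cdots,\qquad r_k=N^22^k.$$
Let $\chi_{k,\theta}(t,x)$ be the fraction of integer points in $(t-r_k,t]\times(x-r_k,x]$ at which $\vartheta([S^{(k)}])=\theta$. Thus the bands $k\ge K$ form at most $K$ *classes*, according to $k$ modulo $K$, and each class is built separately. A unit step in $t$ or $x$ changes the vector $(\chi_{k,\theta})_\theta$ by at most $2/r_k$ in $\ell_1$ norm.

Finally, put
$$\mathsf h=\sum_{k,\theta}\chi_{k,\theta}h_{k,\theta},\qquad J(t)=\mathsf h(t)+\sum_kw_k(t)-\mathsf h(t+1).$$
The function $\mathsf h(t+1)$ uses only the inputs up to time $t$, so this is a balancing rule. Its residual is $Z=\nabla\mathsf h$.

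### D.3 The Event of Concentration

One step of a filter multiplies frequency $\omega$ by $\mu=1-\nu(1-e^{-i\omega})-1/\tau$. We have $|\mu|^2\le1-1/\tau$. This is immediate if $\nu=0$. Otherwise $\ell\ge N^4$, so $\omega^2=o(1/\tau)$, and it follows from $|\mu|^2\le1-2/\tau+3\omega^2+\tau^{-2}$.

Each coordinate of $\zeta_{k,\theta}(t,x)$ is a deterministic linear form in the inputs. By Parseval's identity, its coefficients on slot $t-1-i$ have squared Euclidean norm at most $\tau^{-1}(1-1/\tau)^i$. The whole form therefore has norm at most one. Forms from different bands are orthogonal.

We need two further estimates.

- The difference between the forms at two points at distance at most $r\le\ell$ in each coordinate has norm at most $C\sqrt{r/\ell}$. Indeed, $|1-e^{i\omega r}|$ and $|1-\mu^r|$ are at most $Cr/\ell$, and $r$ new slots contribute squared norm at most $r/\tau$.
- The average of the forms over $r$ consecutive sites has norm at most $2\ell/r$, by summing a geometric series at each frequency.

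The conditional means of the inputs contribute at most $C\varepsilon\sqrt{L\tau}\le C\Lambda m\,\varepsilon L\le m^{-100}$ to any coordinate of $\zeta$. For the centered inputs, the Azuma–Hoeffding inequality shows that a form of norm $s$ exceeds $ys$ with probability at most $e^{-2y^2}$.

Let $G_k=\max_\theta|\zeta_{k,\theta}|$. Define $\mathcal G$ as the event that the following hold at all sites and all times up to $T+1$.

1. $G_k\le C\sqrt m$ for every $k$.
2. Each $\zeta_{k,\theta}$ changes by at most $C\sqrt m/N$ between points at distance at most $2^k/N^2$ in each coordinate. Its averages over $N2^k$ consecutive sites have norm at most $C\sqrt m/N$.
3. $\sum_kG_k^2\le Cm\log m$.

The first two conditions involve $T^{O(1)}$ forms. For the third, fix a point, a coordinate and one shape per band. Every linear combination of the chosen forms with a unit coefficient vector has norm at most one. Apply the tail bound to a $1/2$-net of the unit sphere, of size at most $5^m$, and take a union bound over the at most $m^{9m}$ choices of shapes. For a large enough $C$, these bounds give $\mathbb P(\mathcal G)\ge1-T^{-3}$. A union bound over shapes also gives, at each fixed point,
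$$\mathbb P(G_k^2>C\log m)\le m^{-10}.\tag{13}$$

We work on $\mathcal G$ from now on. By condition 1, $|V_{k,\theta}|\le C$, and so $|S^{(k)}|\le C(m/K+1)\le m$.

Apply the discrete product rule to $\mathsf h$. For each band, the terms containing a difference of $\chi$ are at most $2r_k^{-1}\max_\theta|h_{k,\theta}|\le C\Lambda m^{3/2}/N^2$. Therefore
$$\Big(\frac Z{\Lambda q},\Lambda J\Big)=\sum_kY_k+O(m^{-10}).\tag{14}$$

A band $k'\ge k+K$ has $2^{k'}/N^2\ge r_k$ and $r_{k'}\ge N^4r_k$. By condition 2 and the bound on the changes of $\chi_{k'}$, the vector $Y_{k'}$ varies by at most $C/N$ on a square of side $r_k$. Hence
$$S^{(k)}\text{ varies by at most }m^{-18}\text{ on every square of side }r_k.\tag{15}$$
In particular, every shape of positive weight in $Y_k(t,x)$ equals $\vartheta(S')$ for some $S'$ within $m^{-3}$ of $S^{(k)}(t,x)$.

### D.4 Bounding the Maximum

Fix a point and a band $k\ge K$, and write $S=S^{(k)}$ and $Y=Y_k$. If $|S|<3$, then $|S+Y|\le C$.

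If $|S|\ge3$, put $e=S/|S|$. By (12) and the consequence of (15) just stated, $|e\cdot Y|\le3G_k/m$. Also $|Y|\le3G_k/\sqrt m$. Thus
$$|S+Y|\le|S|+e\cdot Y+\frac{|Y|^2}{2|S|}\le|S|+\frac{C(1+G_k^2)}m.$$
The total of a class therefore has norm at most $C+Cm^{-1}\sum(1+G_k^2)$, where the sum runs over that class.

By condition 3, the norms of the class totals add up to at most $C\log m$. The bands $k<K$ add at most $CK$. So (14) has norm at most $C_1\log m$, with $C_1\ge1$ independent of $C_\star$. Taking $C_\star=4C_1/\kappa$ proves (3).

### D.5 Bounding the Average

Let
$$\Phi_0(S)=mS_1^2+(1-S_2^2)^{-2}\quad\text{for }|S_2|<1,$$
and $\Phi_0=\infty$ elsewhere. Put $\Phi=\Phi_0-\Phi_0^2/(4m)$ where $\Phi_0<2m$, and $\Phi=m$ elsewhere. Then $\Phi$ is a concave, nondecreasing function of $\Phi_0$ with slope at most one, and $\Phi\ge\Phi_0/2$ where $\Phi_0<2m$. Its gradient $\Phi'$ in $S$ is bounded by $Cm^2$ and is $Cm^2$-Lipschitz.

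With $S$ and $Y$ as in D.4, we claim that
$$\Phi(S+Y)\le\Big(1+\frac{C\log m}m\Big)\Phi(S)+\Phi'(S)\cdot Y+Cm^2\,\mathbf 1\{G_k^2>C\log m\}.\tag{16}$$
If $\Phi_0(S)\ge2m$, this holds because $\Phi(S)$ is maximal and $\Phi'(S)=0$. If the indicator is one, it follows from $\Phi\le m$ and $|Y|\le C$.

In the remaining case, $|S|<\sqrt3$ and $s:=1-S_2^2\ge(2m)^{-1/2}$. All shapes of positive weight then satisfy (11) with $s/2\le d\le2s$. The first coordinate of $Y$ is thus at most $2G_k/(ms)$ in absolute value, and the second is at most $2G_ks/\sqrt m\le s/6$. Taylor's theorem gives
$$\Phi_0(S+Y)\le\Phi_0(S)+\Phi_0'(S)\cdot Y+\frac{CG_k^2}{ms^2}.$$
Concavity and $s^{-2}\le2\Phi(S)$ now yield (16).

Next, average (16) over the sites. On an interval of $N2^k$ sites, replace $\Phi'(S)$ and $\chi_k$ by their values at one site. By (15) and the bound on the changes of $\chi_k$, this alters the linear term by $O(m^{-16})$. What remains is a fixed vector of norm at most $Cm^2$, paired with a convex combination of interval averages of the $V_{k,\theta}$. By condition 2, it is $O(m^2/N)$. Using (13), we obtain
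$$\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{Av}\Phi(S+Y)\big]\le\Big(1+\frac{C\log m}m\Big)\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{Av}\Phi(S)\big]+m^{-7}.$$

A class has $O(m/\log m)$ bands and starts from $\Phi(0)\le1$. Its total $\Sigma$ therefore satisfies $\mathbb E[\mathbf 1_{\mathcal G}\operatorname{Av}\Phi(\Sigma)]\le C$.

Where $\Phi_0(\Sigma)<2m$, we have $|\Sigma_1|\le\sqrt{2\Phi(\Sigma)/m}$. Elsewhere, D.4 gives $|\Sigma_1|\le C\log m=C\Phi(\Sigma)\log m/m$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{Av}|\Sigma_1|\big]\le C/\sqrt m.$$
Each band $k<K$ also contributes at most $C/\sqrt m$ to the first coordinate of (14). Summing over these bands and the classes,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{Av}|Z(t)|\big]\le\frac{CK\Lambda q}{\sqrt m}\le Cm\log^2m.\qquad∎$$
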